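\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{fact}[theo]{Fact}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathsf{D_{KL}}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tO}{\widetilde{O}}

\title{Near-Optimal Agnostic Learning of Chordal Bayes Nets,\\ and Learning Without the Skeleton}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
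This work studies polynomial-time learning of Bayes nets over $[k]^n$ in KL divergence. For a known chordal skeleton and constant indegree $d$, Bhattacharyya, Gayen, George John, Sen and Vinodchandran gave an improper agnostic learner using $\tO(n^4/\eps^4+nk^{d+1}/\eps)$ samples and a proper one using $\tO(n^3/(\eps^2\delta^2)+nk^{d+1}/\eps)$ samples. We reduce these bounds to $\tO(nk^{d+1}/\eps)$ and $\tO(n^2/\eps^2+nk^{d+1}/\eps)$, and extend them to all skeletons of bounded treewidth. For $d\ge2$, both are optimal up to logarithmic factors.

We also dispense with the skeleton in two cases. Polytrees of bounded indegree can be learned agnostically in polynomial time with no knowledge of the graph, although finding the best polytree is NP-hard. In the realizable setting, the same holds for all Bayes nets of bounded indegree and bounded treewidth, with a number of samples nearly linear in $n/\eps$. None of the results assumes faithfulness, positivity or strong edges.
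\end{abstract}

\section{Introduction}

A Bayes net describes a distribution on $[k]^n$ by a directed acyclic graph (DAG) and one conditional probability table per node. With at most $d$ parents per node, it has at most $nk^{d+1}$ parameters, so one may hope to learn it to KL error $\eps$ from about $nk^{d+1}/\eps$ samples. Two things stand in the way. There are exponentially many candidate DAGs, and the data need not follow any of them.

Bhattacharyya, Gayen, George John, Sen and Vinodchandran \cite{BGJSV} overcame both obstacles when the \emph{skeleton}, the undirected graph underlying the DAG, is chordal and is given to the learner. They run an online forecaster over all orientations of the skeleton, and implement it by weighted counting and sampling. Their agnostic bounds, however, are polynomially larger than $nk^{d+1}/\eps$, and the skeleton is required even when it is a tree.

\emph{We determine the sample complexity of their problem, attain it in polynomial time, and show that the skeleton can often be left unknown.}

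\section{Our Results}

The learner receives i.i.d.\ samples from an arbitrary distribution $P$ on $[k]^n$. For a family $\cG$ of DAGs, let $\OPT(\cG)$ be the least value of $\kl(P\|Q)$ over Bayes nets $Q$ on DAGs in $\cG$. An \emph{agnostic learner for $\cG$} returns, with probability at least $1-\delta$, a distribution $\wh P$ with
\[
\kl(P\|\wh P)\le \OPT(\cG)+\eps .
\]
It is \emph{proper} if $\wh P$ is itself a Bayes net on a DAG in $\cG$. The \emph{realizable} setting is the case $\OPT(\cG)=0$. We call a learner \emph{efficient} if it runs in time $\mathrm{poly}(n,k,1/\eps,\log(1/\delta))$ and its output can be sampled and evaluated within the same time. Time counts operations on real numbers.

Throughout, $n,k\ge2$ and $\eps,\delta\in(0,1/2]$. The parameters $d,w,b$ are constants, on which hidden factors and exponents may depend. The notation $\tO$ hides powers of $\log(nk/(\eps\delta))$. Table~\ref{tab} summarizes the bounds.

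\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcc}
\toprule
Skeleton & Learner & Bound in \cite{BGJSV} & This work\\
\midrule
Known, chordal & Agnostic, improper & $\frac{n^4}{\eps^4}+\frac{nk^{d+1}}{\eps}$ & $\frac{nk^{d+1}}{\eps}$\\
Known, chordal & Agnostic, proper & $\frac{n^3}{\eps^2\delta^2}+\frac{nk^{d+1}}{\eps}$ & $\frac{n^2}{\eps^2}+\frac{nk^{d+1}}{\eps}$\\
Unknown forest & Agnostic, improper & not covered for $d\ge2$ & $\frac{n^2}{\eps^2}+\frac{nk^{d+1}}{\eps}$\\
Unknown, chordal & Realizable, improper & not covered for $d\ge2$ & $\frac{nk^{4(d+1)^2}}{\eps}$\\
\bottomrule
\end{tabular}
\caption{Sample complexities of polynomial-time learners for indegree $d$, up to logarithmic factors.}
\label{tab}
\end{table}

\paragraph{Learning with Known Skeleton}
Let $\cG_d(G)$ be the set of acyclic orientations of $G$ with indegree at most $d$. If $G$ is chordal and $\cG_d(G)$ is nonempty, then every clique has at most $d+1$ vertices, so $G$ has treewidth at most $d$. The next theorem therefore improves both parts of the main theorem of \cite{BGJSV}. It also answers the question, raised there, of whether bounded treewidth suffices.

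\begin{theo}\label{thm:main}
Let $G$ be a given graph on $[n]$ of treewidth at most $w$, with $\cG_d(G)\neq\emptyset$. The family $\cG_d(G)$ has
\begin{enumerate}
\item[(i)] an efficient agnostic learner that returns a mixture of Bayes nets from the class and uses
\[
O\Big(\frac{nk^{d+1}}{\eps}\,\log\frac{nk}{\eps}\,\log\frac1\delta\Big)\text{ samples;}
\]
\item[(ii)] an efficient proper agnostic learner that uses $\tO(n^2/\eps^2+nk^{d+1}/\eps)$ samples.
\end{enumerate}
Both statements also hold for the family of DAGs of indegree at most $d$ whose skeleton is a subgraph of $G$.
\end{theo}

\begin{theo}\label{thm:lower}
Let $d\ge1$, $n\ge\max\{2d,3\}$, $\eps\le1/4000$ and $\delta=1/3$.
\begin{enumerate}
\item[(i)] For some chordal $G$, every learner for $\cG_d(G)$ needs $\Omega(nk^{d+1}/\eps)$ samples, even in the realizable setting.
\item[(ii)] If $d\ge2$, then for some forest $G$, every proper agnostic learner for $\cG_d(G)$ needs $\Omega(n^2/\eps^2)$ samples.
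\end{enumerate}
\end{theo}

\paragraph{Learning Polytrees with Unknown Skeleton}
A \emph{$d$-polytree} is a DAG of indegree at most $d$ whose skeleton is a forest. Finding the best $2$-polytree is NP-hard, even approximately \cite{Das99}. It turns out to be easy to find a DAG of the same indegree that is at least as good.

\begin{theo}\label{thm:poly}
The family of all $d$-polytrees on $[n]$ has an efficient agnostic learner that uses $\tO(n^2/\eps^2+nk^{d+1}/\eps)$ samples. Its output is a single Bayes net of indegree at most $d$.
\end{theo}

This bound is smaller than either agnostic bound that \cite{BGJSV} obtains with the skeleton given.

\paragraph{Learning with Unknown Chordal Skeleton}
Let $\cM_b$ be the class of distributions on $[k]^n$ that factor into nonnegative functions of the bags of some tree decomposition with bags of size at most $b$.

Suppose a DAG has indegree at most $d$ and its skeleton has treewidth at most $w$. Add to each bag the parents of its vertices. This is again a tree decomposition, because a parent shares a bag with each of its children. Hence every Bayes net on this DAG lies in $\cM_{(w+1)(d+1)}$. In particular, $\cM_{(d+1)^2}$ contains all Bayes nets of indegree at most $d$ with a chordal skeleton.

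\begin{theo}\label{thm:unknown}
There is an efficient algorithm that is given no graph, uses $\tO(nk^{4b}/\eps)$ samples, and with probability at least $1-\delta$ returns $\wh P$ with
\[
\kl(P\|\wh P)\le \eps+O\big(n\log^3(nk/\eps)\big)\cdot\inf_{Q\in\cM_b}\kl(P\|Q).
\]
In particular, it learns every $P\in\cM_b$ to error $\eps$.
\end{theo}

For $b\ge2$, the dependence of the sample size on $n$ and $\eps$ is optimal up to logarithms, by Theorem~\ref{thm:lower}(i) with $d=1$.

\section{Our Techniques}

\paragraph{From Regret to High Probability}
Exponential weighting achieves the rate of Theorem~\ref{thm:main}(i) in expectation. But a mixture can beat every member of the class, so its excess loss can be negative and Markov's inequality does not apply \cite{Aud07}. Known remedies alter the loss function. The weight of a DAG then ceases to be a product over its nodes, and the counting algorithms no longer apply.

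We leave the forecaster unchanged and call it repeatedly. Suppose the current hypothesis is worse than the best Bayes net by $\Delta$. With constant probability, a fresh sample displays essentially this whole gap. On that event, the midpoint of the hypothesis and the forecaster's output has excess loss at most about $\Delta/2$, because the curvature of the logarithm pays for the random fluctuations. Off that event, almost nothing is lost. So the \emph{positive part} of the excess loss contracts in expectation.

\paragraph{A Greedy Order Beats Every Polytree}
Build a DAG by repeatedly adding the vertex that has the most mutual information with $d$ vertices already present. Given any polytree, sort each family (a node and its parents) in this greedy order and join it into a path. The paths form a forest. Hall's theorem then assigns each edge of this forest to its own greedy step, which gains at least as much information.

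\paragraph{Separators with Private Copies}
For Theorem~\ref{thm:unknown} we split the variables recursively along separators found by conditional independence tests. When dependencies are weak, separators found in different branches need not fit into one tree decomposition. We do not try to make them fit. Each branch samples its own copy of any separator variable it lacks, and discards the copy afterwards.

\section{Related Works}

The closest work is \cite{BGJSV}, from which we take the idea of implementing a forecaster by weighted counting of DAGs. It reaches $\tO(nk^{d+1}/\eps)$ samples, with constant probability, only in the realizable setting or with $4\,\OPT$ in place of $\OPT$. For trees, the Chow--Liu algorithm \cite{CL68} was analyzed in \cite{BGPV}, whose three-node lower bound is the model for Theorem~\ref{thm:lower}(ii). Choo, Yang, Bhattacharyya and Canonne \cite{CYBC} learn polytrees in the realizable setting with the skeleton given.

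Our dynamic program is a counting version of the optimization algorithm of Ordyniak and Szeider \cite{OS13}. Theorem~\ref{thm:main}(ii) follows by combining it with standard entropy estimates \cite{AK01,Pan03}. The main new arguments are those for Theorems~\ref{thm:main}(i), \ref{thm:poly} and~\ref{thm:unknown}.

\paragraph{Aggregation}
Van der Hoeven, Zhivotovskiy and Cesa-Bianchi \cite{HZC} obtain fast rates with high probability by running exponential weights on a loss evaluated at a midpoint. Compton et al.\ \cite{CLMQZ} treat unbounded density ratios. Applied directly to our problem, these estimators keep a weight for each of exponentially many DAGs. The curvature argument in Lemma~\ref{lem:mart} and the final aggregation step of Theorem~\ref{thm:otb} follow \cite{HZC}. What we add is the contraction step, which needs only ordinary regret.

\paragraph{Unknown Graphs}
The greedy rule above was proposed as a heuristic in PrivBayes \cite{ZCPSX}, and for $d=1$ it is Prim's algorithm. We know of no earlier comparison between its output and the best polytree. Harviainen, Sommer and Sorge \cite{HSS} give a $(d+1)$-approximation for arbitrary scores when the output must be a polytree.

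Narasimhan and Bilmes \cite{NB04} and Chechetka and Guestrin \cite{CG07} learn models of bounded treewidth properly, assuming sufficiently strong dependencies. Bounding a global conditional information by local ones is an idea of \cite{CG07}. Lemma~\ref{lem:local} is a version whose error scales with the size of the subproblem. Abbeel, Koller and Ng \cite{AKN} require bounded total degree.

\section{Open Problems}
\begin{itemize}
\item Theorem~\ref{thm:unknown} loses a factor $\tO(n)$ outside the realizable setting. Can this factor be made $1$, as it is for polytrees?
\item Can polytrees with unknown skeleton be learned agnostically and efficiently from $\tO(nk^{d+1}/\eps)$ samples?
\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} collects tools. Section~\ref{sec:otb} converts regret into agnostic guarantees. Sections~\ref{sec:known}, \ref{sec:poly} and~\ref{sec:unknown} prove the three upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

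\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $z_+=\max\{z,0\}$, and $X\sim P$. The loss of $Q$ is $L(Q)=\E[-\log Q(X)]$. It is convex in $Q$ and differs from $\kl(P\|Q)$ by the entropy of $P$. We write $H(U\mid S)$ for $H(X_U\mid X_S)$, and likewise for mutual information $I$. A tilde marks quantities computed from the empirical distribution $\wt P$. Conditional distributions on null events are chosen arbitrarily.

For a DAG $D$, put $H_D=\sum_v H(v\mid\pa_D(v))$. Every Bayes net $Q$ on $D$ has $L(Q)\ge H_D$, with equality when its tables are those of $P$. Hence
\begin{equation}\label{eq:opt}
\OPT(\cG)=\min_{D\in\cG}H_D-H([n]).
\end{equation}
The Hellinger metric is defined by $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. It satisfies $h^2(p,q)\le\|p-q\|_1$ and does not increase under marginalization.

\begin{fact}[see \cite{YB98}]\label{fact:hel}
We have $h^2(p,q)\le\kl(p\|q)$. If $p\le Mq$ pointwise, then $\kl(p\|q)\le(2+\log M)\,h^2(p,q)$.
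\end{fact}

\begin{fact}[Feige \cite{Fei06}]\label{fact:feige}
If $\zeta$ is a finite sum of independent nonnegative random variables, each of mean at most $1$, then $\Pr[\zeta<\E\zeta+1]\ge1/13$.
\end{fact}

For $\eta\in(0,1]$, call a sample \emph{$(s,\eta)$-good} if $h^2(\wt P_S,P_S)\le\eta$ for all $|S|\le s$. With $m$ samples, the method of types \cite[Theorem 11.2.1]{CT} gives $\Pr[\kl(\wt P_S\|P_S)>\eta]\le(m+1)^{k^{|S|}}e^{-m\eta}$. So, for constant $s$, the sample is good with probability at least $1-\delta$ once $m$ exceeds a suitable constant times
\begin{equation}\label{eq:good}
\big(k^s\log(k/\eta)+\log(n/\delta)\big)/\eta .
\end{equation}

\begin{lem}\label{lem:smooth}
Suppose the sample is $(s,\eta)$-good, and let $\Lambda=24(2+\log(k^s/\eta))$.
\begin{enumerate}
\item[(a)] For disjoint $U,S$ with $|U\cup S|\le s$, the \emph{smoothed table}
$q(x_U\mid x_S)=(1-\eta)\wt P(x_U\mid x_S)+\eta k^{-|U|}$
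satisfies $\E[-\log q(X_U\mid X_S)]\le H(U\mid S)+\Lambda\eta$.
\item[(b)] For distinct $u,v\notin S$ and $|S|\le s-2$, the values $I=I(u;v\mid S)$ and $\wt I=\wt I(u;v\mid S)$ satisfy $I\le\Lambda(\wt I+\eta)$ and $\wt I\le\Lambda(I+\eta)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p,p'$ be laws of a pair $(y,z)$ with $h^2(p,p')\le\eta$, where $y$ takes at most $k^s$ values. For a kernel $g(y\mid z)$, let $g_\eta$ mix $g$ with the uniform law, giving the latter weight $\eta$. Let $p\circ g$ denote the law $p(z)g(y\mid z)$. Then
\begin{align*}
h(p,p\circ g_\eta)&\le h(p,p')+h(p',p'\circ g)+h(p'\circ g,p'\circ g_\eta)+h(p'\circ g_\eta,p\circ g_\eta)\\
&\le\sqrt{\kl(p'\|p'\circ g)}+(2+\sqrt2)\sqrt\eta .
\end{align*}
Since $p\le(k^s/\eta)\,p\circ g_\eta$, Fact~\ref{fact:hel} gives
\[
\kl(p\|p\circ g_\eta)\le\Lambda\big(\kl(p'\|p'\circ g)+\eta\big).
\]
For (a), let $p$ be the true marginal, $p'$ the empirical marginal, and $g=p'(x_U\mid x_S)$. For (b), take $y=x_u$, $z=(x_v,x_S)$ and $g=p'(x_u\mid x_S)$. The divergence on the right is the conditional information under $p'$. The one on the left is at least the conditional information under $p$, since $g_\eta$ ignores $x_v$. Apply this with the true and empirical marginals in both orders.
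\end{proof}

\section{From Regret to Agnostic Learning}\label{sec:otb}

A \emph{forecaster} deterministically maps past outcomes $x^{(1)},\dots,x^{(t-1)}$ to a distribution $A_t$. It has \emph{regret $R$ against $\cC$ up to time $T$} if
\[
\prod_{t\le\tau}A_t(x^{(t)})\ge e^{-R}\prod_{t\le\tau}Q(x^{(t)})
\]
for every $\tau\le T$, every sequence of outcomes, and every $Q\in\cC$. A distribution is \emph{$B$-bounded} if all its probabilities are at least $e^{-B}$. Mixtures preserve this property.

\begin{theo}\label{thm:otb}
Let $B\ge2$, $R\ge0$, and let $T\ge1000(R+B)/\eps$ be an integer. Suppose that, up to time $T$, a forecaster makes $B$-bounded predictions and has regret $R$ against $\cC$. From $O(T\log(1/\delta))$ samples one can compute an explicit mixture $\wh P$ of $O(T\log(1/\delta))$ of its predictions such that, for each $Q^\circ\in\cC$,
\[
\Pr[L(\wh P)\le L(Q^\circ)+\eps]\ge1-\delta .
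\]
This takes $\mathrm{poly}(T,\log(1/\delta))$ operations and evaluations of predictions.
\end{theo}

Below, $x^{(1)},x^{(2)},\dots$ are i.i.d.\ from $P$, and $\E_t$ is expectation conditional on the outcomes before time $t$.

\begin{lem}\label{lem:mart}
For $t\le\tau$, let $F_t,F'_t$ be $B$-bounded distributions determined by the outcomes before time $t$, where $B\ge2$. Put
\[
y_t=\frac12\log\frac{F'_t(x^{(t)})}{F_t(x^{(t)})},\qquad
z_t=\log\frac{F_t(x^{(t)})+F'_t(x^{(t)})}{2F_t(x^{(t)})}.
\]
For every $r\ge0$, each of $\xi=\sum_t(y_t-\E_tz_t)$ and $\xi'=\sum_t(\E_ty_t-z_t)$ exceeds $2Br$ with probability at most $e^{-r}$. In particular, $\E\xi_+\le2B$.
\end{lem}

\begin{proof}
Let $\lambda=1/(2B)$. We have $|y_t|\le B/2$ and $z_t=y_t+\log\cosh y_t$. Integrating $\tanh u\ge u/(1+u)$ over $[0,|y|]$ gives $\log\cosh y\ge y^2/(2+2|y|)$. Hence $z_t\ge y_t+\lambda y_t^2$. As $|\lambda y_t|\le1/4$,
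\[
\E_te^{\lambda y_t}\le1+\E_t[\lambda y_t+\lambda^2y_t^2]\le e^{\lambda\E_tz_t},
\qquad
\E_te^{-\lambda z_t}\le\E_te^{-\lambda y_t-\lambda^2y_t^2}\le\E_t[1-\lambda y_t]\le e^{-\lambda\E_ty_t}.
\]
Iterating gives $\E e^{\lambda\xi}\le1$ and $\E e^{\lambda\xi'}\le1$. Now use Markov's inequality.
\end{proof}

Fix $Q^\circ\in\cC$ with finite loss, and write $\Delta(Q)=L(Q)-L(Q^\circ)$. The procedure $\mathsf{Improve}(Q,\tau)$ restarts the forecaster on $\tau\le T$ fresh samples, sets
\[
\alpha_t=\prod_{s<t}Q(x^{(s)}),\qquad
\beta_t=\prod_{s<t}A_s(x^{(s)}),\qquad
Q_t=\frac{\alpha_tQ+\beta_tA_t}{\alpha_t+\beta_t},
\]
and returns $Q'=\frac1\tau\sum_{t\le\tau}(Q+Q_t)/2$.

\begin{lem}[Contraction]\label{lem:contract}
If $Q$ is $B$-bounded, then so is $Q'$, and
\[
\E[\Delta(Q')_+]\le\frac{25}{26}\,\Delta(Q)_++\frac{3(R+B)}{\tau}.
\]
\end{lem}

\begin{proof}
Boundedness is clear. Apply Lemma~\ref{lem:mart} with $F_t=Q$ and $F'_t=Q_t$. By convexity of $L$,
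\[
\tau\big(\Delta(Q)-\Delta(Q')\big)\ge\sum_t\E_tz_t=\sum_ty_t-\xi .
\]
The product $\prod_tQ_t(x^{(t)})$ telescopes to $(\alpha_{\tau+1}+\beta_{\tau+1})/2$. Let $Y=\sum_t\log(Q^\circ(x^{(t)})/Q(x^{(t)}))$. The regret bound says $\beta_{\tau+1}/\alpha_{\tau+1}\ge e^{Y-R}$, so $2\sum_ty_t\ge(Y-R)_+-\log2$. Thus
\begin{equation}\label{eq:step}
\Delta(Q')\le\Delta(Q)-\frac{(Y-R)_+}{2\tau}+\frac{1+\xi_+}{\tau}.
\end{equation}
If $\Delta(Q)\le0$, this gives $\E[\Delta(Q')_+]\le(1+2B)/\tau$, which suffices.

Suppose $\Delta(Q)>0$. The variables $1-B^{-1}\log(Q^\circ(x^{(t)})/Q(x^{(t)}))$ are independent and nonnegative, with mean $1-\Delta(Q)/B\le1$. By Fact~\ref{fact:feige}, the event $\mathcal E=\{Y>\tau\Delta(Q)-B\}$ has probability at least $1/13$. From \eqref{eq:step},
\[
\Delta(Q')\le\Big(1-\frac{\mathbf 1_{\mathcal E}}2\Big)\Delta(Q)+\frac{R+B}{2\tau}+\frac{1+\xi_+}{\tau}.
\]
The right side is nonnegative, so it also bounds $\Delta(Q')_+$. Take expectations and use $B\ge2$.
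\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:otb}]
Start from the forecaster's first prediction, which has $\Delta\le B$. Apply $\mathsf{Improve}$ $J=\lceil26\log T\rceil$ times, with $\tau=\lceil(50/51)^{J-j}T\rceil$ in round $j$. This uses at most $51T+J$ samples. By Lemma~\ref{lem:contract}, the result $Q$ satisfies
\[
\E[\Delta(Q)_+]\le B\Big(\frac{25}{26}\Big)^J+\frac{3(R+B)}T\sum_{i\ge0}\Big(\frac{51}{52}\Big)^i\le\frac{157(R+B)}T\le0.157\,\eps .
\]
Hence $\Pr[\Delta(Q)>\eps/2]<1/e$. Make $K=\lceil\log(2/\delta)\rceil$ independent runs, with results $Q^1,\dots,Q^K$. With probability at least $1-\delta/2$, some index $i^*$ has $\Delta(Q^{i^*})\le\eps/2$. Condition on such results.

We aggregate them on $TK$ fresh samples. Set $w_1(i)=1/K$ and
\[
F_t=\sum_iw_t(i)Q^i,\qquad
w_{t+1}(i)=w_t(i)\,\frac{F_t(x^{(t)})+Q^i(x^{(t)})}{2F_t(x^{(t)})}.
\]
The weights always sum to one. Let $\wh P$ be the average of the $F_t$. Apply Lemma~\ref{lem:mart} with $F'_t=Q^{i^*}$, and note that $\sum_tz_t=\log(Kw_{TK+1}(i^*))\le\log K$. With probability at least $1-e^{-K}\ge1-\delta/2$,
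\[
L(\wh P)-L(Q^{i^*})\le\frac2{TK}\sum_t\E_ty_t\le\frac{2(\log K+2BK)}{TK}\le\frac\eps2 .
\]
Every hypothesis is stored as a weighted list of the predictions made so far, which gives the time bound.
\end{proof}

\section{Learning with a Known Skeleton}\label{sec:known}

\subsection{Weighted Counting of DAGs}

For nonnegative weights $f(v,S)$, defined for $|S|\le d$, let
\[
\cZ(f)=\sum_{D\in\cG}\prod_vf(v,\pa_D(v)).
\]

\begin{lem}\label{lem:count}
Let $\cG$ be either family in Theorem~\ref{thm:main}. In polynomial time one can compute $\cZ(f)$, find a DAG of maximum weight, and, if $\cZ(f)>0$, sample a DAG with probability proportional to its weight.
\end{lem}

\begin{proof}
Compute a nice tree decomposition of $G$ of width at most $w$, with empty root and leaf bags \cite{Bod96}. Each internal node introduces a vertex, forgets a vertex, or joins two children that have the same bag as it does. Let $\chi(t)$ be the bag at $t$, and $V(t)$ the union of the bags in its subtree.

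A \emph{partial solution} at $t$ assigns to each $v\in V(t)$ a set $S_v$ of at most $d$ neighbors in $G$, possibly outside $V(t)$, subject to two conditions. First, for every edge $uv$ of $G[V(t)]$, exactly one of $u\in S_v$ and $v\in S_u$ holds (at most one, for the subgraph family). Second, the arcs $u\to v$ with $u\in S_v\cap V(t)$ form an acyclic digraph. Its \emph{weight} is $\prod_{v\in V(t)\setminus\chi(t)}f(v,S_v)$. Its \emph{signature} records $(S_v)_{v\in\chi(t)}$ and which ordered pairs of $\chi(t)$ are joined by a nonempty directed path. There are at most $(n+1)^{d(w+1)}2^{(w+1)^2}$ signatures.

We compute the total weight of each signature bottom-up, starting with weight $1$ at the leaves.
\begin{itemize}
\item \emph{Introduce $v$.} All neighbors of $v$ in $V(t)$ lie in the bag. Try each $S_v$, check the first condition on the edges at $v$, add the new arcs to the relation, and take its transitive closure.
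\item \emph{Forget $v$.} Multiply by $f(v,S_v)$ and delete $v$ from the signature.
\item \emph{Join.} For each pair of signatures with the same parent sets, multiply their weights and take the transitive closure of the union of their relations.
\end{itemize}
Discard any result whose relation has a loop, and add the weights of results with equal signatures. At a join, the two sides share only the bag, and no edge of $G$ connects their other vertices. So a path or cycle that uses both sides breaks at bag vertices into paths within one side. The updates thus track reachability exactly, and count each partial solution once. The root holds $\cZ(f)$.

Replacing sums by maxima finds the best DAG. To sample, fix the parent sets one vertex at a time. Each conditional probability is a ratio of two values of $\cZ$, with the weights of excluded parent sets set to zero.
\end{proof}

\subsection{Learning Guarantees}

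\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We use the Bayesian forecaster with uniform priors on DAGs and tables \cite{CH92}. Let $N_t(x_S)$ count the outcomes before time $t$ that agree with $x$ on $S$. Define
\[
a_{t,x}(v,S)=\frac{N_t(x_{S\cup\{v\}})+1}{N_t(x_S)+k},\qquad
f_t=\prod_{s<t}a_{s,x^{(s)}},\qquad
A_t(x)=\frac{\cZ(f_t\,a_{t,x})}{\cZ(f_t)},
\]
where products of weights are pointwise. Then $A_t$ is a mixture of Bayes nets on DAGs in $\cG$. By Lemma~\ref{lem:count}, it can be evaluated and sampled in polynomial time. For $t\le T$ it is $B$-bounded with $B=n\log(T+k)$.

For the regret, telescoping gives $\prod_{t\le\tau}A_t(x^{(t)})=\cZ(f_{\tau+1})/|\cG|$. Fix $v$, $S$ and a value of $x_S$. Suppose this value occurs $N$ times, $N_c$ of them with $x_v=c$. These rounds contribute to $f_{\tau+1}(v,S)$ the factor
\[
\frac{(k-1)!\prod_cN_c!}{(N+k-1)!}
=\binom{N+k-1}{k-1}^{-1}\binom{N}{N_1,\dots,N_k}^{-1}
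\ge(T+1)^{-k}\prod_cq_c^{N_c}
\]
for every distribution $q$ on $[k]$, because multinomial probabilities are at most one. The weight of a DAG is a product of at most $nk^d$ such factors, and $|\cG|\le(n+1)^{dn}$. So the regret against all Bayes nets on $\cG$ is at most
\[
R=nk^{d+1}\log(T+1)+dn\log(n+1).
\]
Some $T=O(nk^{d+1}\eps^{-1}\log(nk/\eps))$ satisfies $T\ge1000(R+B)/\eps$. Apply Theorem~\ref{thm:otb}.
\end{proof}

\begin{rem}
This proof applies to any family of indegree at most $d$ for which $\cZ$ is computable in polynomial time. For spanning arborescences with a fixed root, $\cZ$ is a determinant by the matrix-tree theorem, as exploited in \cite{BGJSV}. So tree-structured distributions with unknown skeleton have an efficient agnostic learner using $\tO(nk^2/\eps)$ samples.
\end{rem}

The next lemma serves both for proper learning and for Section~\ref{sec:poly}.

\begin{lem}\label{lem:erm}
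With $m=\tO(n^2/\eps^2+nk^{d+1}/\eps)$ samples and a suitable $\eta$, the following holds with probability at least $1-\delta$. Whenever $D$ and $D'$ have indegree at most $d$ and $\wt H_D\le\wt H_{D'}$, the Bayes net $\wh P$ on $D$ with smoothed tables has $L(\wh P)\le H_{D'}+\eps$.
\end{lem}

\begin{proof}
For $|S|\le d+1$, bounding KL divergence by $\chi^2$ divergence gives
\[
0\le H(S)-\E\wt H(S)=\E\,\kl(\wt P_S\|P_S)\le k^{d+1}/m .
\]
For $m\ge3$, changing one sample changes $\wt H(S)$ by at most $2\log(m)/m$. By McDiarmid's inequality, $\wt H(S)$ deviates from its mean by more than $r$ with probability at most $2\exp(-mr^2/(2\log^2m))$. Take $r=\eps/(16n)$ and a union bound over $S$. For $m$ as stated, with probability at least $1-\delta/2$, all these entropies are accurate to $\eps/(8n)$. Then $|\wt H_D-H_D|\le\eps/4$ for every $D$ of indegree at most $d$.

Take $s=d+1$ and $\eta=\Theta(\eps/(n\log(nk/\eps)))$ with $n\Lambda\eta\le\eps/2$. By \eqref{eq:good}, the sample is $(s,\eta)$-good with probability at least $1-\delta/2$. On both events, Lemma~\ref{lem:smooth}(a) gives $L(\wh P)\le H_D+\eps/2\le H_{D'}+\eps$.
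\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Minimize $\wt H_D$ over $\cG$ using Lemma~\ref{lem:count} with $f(v,S)=\exp(-\wt H(v\mid S))$. Then apply Lemma~\ref{lem:erm} and \eqref{eq:opt}.
\end{proof}

\section{Learning Polytree-structured Distributions}\label{sec:poly}

The procedure $\mathsf{Greedy}$ starts with $U=\emptyset$ and repeats the following step $n$ times. Choose $v\notin U$ and $S\subseteq U$ with $|S|\le d$ to maximize $I(v;S)$, make $S$ the parent set of $v$, and add $v$ to $U$. The result is a DAG of indegree at most $d$, which need not be a polytree.

\begin{lem}\label{lem:greedy}
For every distribution on $[k]^n$, the output $D$ of $\mathsf{Greedy}$ satisfies $H_D\le H_{D'}$ for all $d$-polytrees $D'$.
\end{lem}

\begin{proof}
Rename the vertices so that step $i$ adds vertex $i$, and let $\gamma_i=I(i;\pa_D(i))\ge0$. Since $H_D=\sum_vH(v)-\sum_i\gamma_i$, we must show that
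\begin{equation}\label{eq:gain}
\sum_vI(v;\pa_{D'}(v))\le\sum_i\gamma_i .
\end{equation}
For each $v$, list $\{v\}\cup\pa_{D'}(v)$ as $u_1<\dots<u_r$, where $r\le d+1$. Subadditivity of entropy and the chain rule give
\[
I(v;\pa_{D'}(v))\le\sum_{j=1}^rH(u_j)-H(u_1,\dots,u_r)=\sum_{j=2}^rI(u_j;u_1,\dots,u_{j-1}).
\]
For each $j\ge2$, create an edge $u_{j-1}u_j$ of weight $I(u_j;u_1,\dots,u_{j-1})$. Let $F$ be the multigraph of all edges so created. Its total weight is at least the left side of \eqref{eq:gain}.

The multigraph $F$ arises from the skeleton of $D'$ by replacing the star of arcs into each vertex with a path on the same vertex set. This preserves the number of edges and the connected components. As the skeleton is a forest, so is $F$.

Give the edge $e=u_{j-1}u_j$ the interval $J_e=\{u_{j-1}+1,\dots,u_j\}$. At each step $i\in J_e$, the vertices $u_1,\dots,u_{j-1}$ are already in $U$ and $u_j$ is not. Thus $\mathsf{Greedy}$ could have added $u_j$ with these parents, and $\gamma_i$ is at least the weight of $e$.

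It remains to choose distinct representatives $i_e\in J_e$. Take any set $F'$ of edges of $F$, and let $J=\bigcup_{e\in F'}J_e$. The graph on $[n]$ with edges $\{i-1,i\}$, $i\in J$, has $n-|J|$ components. It connects the two ends of every edge of the forest $F'$, so it has at most $n-|F'|$ components. Hence $|J|\ge|F'|$, and Hall's theorem supplies the representatives. The weight of $F$ is therefore at most $\sum_e\gamma_{i_e}\le\sum_i\gamma_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Run $\mathsf{Greedy}$ on the empirical distribution and use smoothed tables. This needs $O(n^{d+1})$ mutual informations. Lemma~\ref{lem:greedy} gives $\wt H_D\le\wt H_{D'}$ for every $d$-polytree $D'$. Now apply Lemma~\ref{lem:erm} and \eqref{eq:opt}.
\end{proof}

\section{Learning with an Unknown Skeleton of Bounded Treewidth}\label{sec:unknown}

For the analysis, fix $Q^\circ\in\cM_b$ with $\rho=\kl(P\|Q^\circ)<\infty$, and a rooted tree decomposition for it with bags $\chi(t)$. A \emph{branch} at $t$ is the set of vertices outside $\chi(t)$ that occur in one component of the tree minus $t$. Because $Q^\circ$ factors over the bags, the branches at $t$ are independent under $Q^\circ$ given the variables in $\chi(t)$.

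\subsection{Splits}

\begin{defi}[Split]
A \emph{split} is a set $Z$ of at most $b$ vertices together with a partition $V_1,\dots,V_r$ of $[n]\setminus Z$. It \emph{halves} a set $Y$ if $|Y\cap V_j|\le|Y|/2$ for all $j$. For distinct $u,v\notin Z$, let
\[
\omega_Z(u,v)=\max\{I(u;v\mid Z\cup W):W\subseteq[n]\setminus\{u,v\},\ |W|\le2b-2\}.
\]
The \emph{leak} of the split is the largest $\omega_Z(u,v)$ with $u,v$ in different parts, or zero if there is no such pair. The \emph{empirical leak} is defined in the same way from $\wt P$.
\end{defi}

\begin{lem}\label{lem:find}
Suppose the sample is $(4b,\eta)$-good, and let $\Lambda$ be as in Lemma~\ref{lem:smooth}. Given $Y$, one can find in polynomial time a split that halves $Y$ and has leak at most $2\Lambda^2(\rho+\eta)$.
\end{lem}

\begin{proof}
By the usual centroid argument, some bag $Z=\chi(t)$ and its branches form a split that halves $Y$. Let $V_j$ be a branch and $V'$ the union of the others. For $u\in V_j$, $v\in V'$ and any $W$,
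\[
I(u;v\mid Z\cup W)\le I(V_j;V'\mid Z)\le\rho .
\]
The first inequality is the chain rule. The second holds because $I(V_j;V'\mid Z)$ is the least divergence from $P$ to a law with this conditional independence. By Lemma~\ref{lem:smooth}(b), this split has empirical leak at most $\Lambda(\rho+\eta)$.

We return a split of least empirical leak among those that halve $Y$. By Lemma~\ref{lem:smooth}(b) again, its leak is at most $\Lambda(\Lambda(\rho+\eta)+\eta)$. To find it, try every $Z$ and every threshold $\theta$ among $0$ and the values $\wt\omega_Z(u,v)$. Take as parts the components of the graph $\{uv:\wt\omega_Z(u,v)>\theta\}$. These components have empirical leak at most $\theta$ and refine every partition with that property. So the search includes an optimal split.
\end{proof}

For a fixed split, define
\[
\TC(Y)=\sum_jH(Y\cap V_j\mid Z)-H(Y\mid Z).
\]
This is the divergence from $P_{Y\cup Z}$ to $P_Z\prod_jP_{Y\cap V_j\mid Z}$. It is therefore nonnegative and monotone in $Y$.

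\begin{lem}\label{lem:local}
If a split has leak at most $\theta$, then $\TC(Y)\le\rho+4b^2|Y|\theta$ for every nonempty $Y$.
\end{lem}

\begin{proof}
For each vertex of $Y$, mark one tree node whose bag contains it. Close the marked set under lowest common ancestors; it then has fewer than $2|Y|$ nodes. The union $U$ of the marked bags contains $Y$, and $|U|\le2b|Y|$.

List the marked nodes with ancestors first, and list $U\setminus Z$ in order of first appearance. Suppose $v$ first appears at $t$. Let $t'$ be the nearest marked proper ancestor of $t$, and read $\chi(t')$ as empty if there is none. Let $\pi(v)$ consist of the vertices listed before $v$ that lie in $\chi(t)\cup\chi(t')$. Then $|\pi(v)|\le2b-1$.

We claim that, under $Q^\circ$, the variable $v$ is independent of the other earlier variables given $\pi(v)\cup Z$. If $t$ is the first marked node, there are no others. Otherwise, consider the component of the tree minus $t'$ that contains $t$. By closure under lowest common ancestors, each marked node in it is $t$ or a descendant of $t$. So all earlier marked nodes lie outside it. Hence $v$ belongs to the corresponding branch at $t'$, while the earlier vertices outside $\pi(v)$ belong to other branches. Since $\pi(v)\cup Z\supseteq\chi(t')$, the claim follows.

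Consequently $Q^\circ(x_{U\setminus Z}\mid x_Z)=\prod_vQ^\circ(x_v\mid x_{\pi(v)},x_Z)$ on the support of $P$, and
\[
\sum_{v\in U\setminus Z}H(v\mid\pi(v)\cup Z)\le\E[-\log Q^\circ(X_{U\setminus Z}\mid X_Z)]\le H(U\mid Z)+\rho .
\]
For $v\in V_j$, delete from $\pi(v)$, one at a time, the vertices outside $V_j$. Deleting $u$ raises the conditional entropy by some $I(u;v\mid Z\cup W)$ with $|W|\le2b-2$, which is at most $\theta$. The chain rule within each part now gives
\[
\sum_jH(U\cap V_j\mid Z)\le\sum_j\sum_{v\in U\cap V_j}H\big(v\mid(\pi(v)\cap V_j)\cup Z\big)\le H(U\mid Z)+\rho+2b|U|\theta .
\]
Finally, $\TC(Y)\le\TC(U)$.
\end{proof}

\subsection{The Recursive Learner}

For disjoint $C,S$ with $C\ne\emptyset$, the procedure $\mathsf{Build}(C,S)$ constructs a conditional distribution $Q_{C,S}(x_C\mid x_S)$.
\begin{enumerate}
\item Use Lemma~\ref{lem:find} to find a split $(Z;V_1,\dots,V_r)$ that halves $S$ if $|S|>2b$, and halves $C$ otherwise.
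\item Put $C_j=C\cap V_j$ and $S_j=(S\cap V_j)\cup Z$. Call $\mathsf{Build}(C_j,S_j)$ for each nonempty $C_j$.
\item Define $Q_{C,S}$ by the following sampler. Given $x_S$, draw $x_{Z\setminus S}$ from the smoothed table $q(x_{Z\setminus S}\mid x_S)$. Draw each $x_{C_j}$ independently from $Q_{C_j,S_j}(\cdot\mid x_{S_j})$. Return $x_C$ and discard the other values.
\end{enumerate}
The learner outputs $\wh P=Q_{[n],\emptyset}$. A vertex of $Z\setminus(C\cup S)$ is a private copy: its value need not agree with values drawn for that vertex elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Assume the sample is $(4b,\eta)$-good.

We first bound the recursion. If $|S|\le2b$, then $|S_j|\le3b$. If $|S|>2b$, then $|S_j|\le|S|/2+b<|S|$. So $|S|\le3b$ always, and at most $b$ consecutive calls halve $S$. Every other call halves $C$, and so the depth is $O(\log n)$. At each depth the sets $C$ are nonempty and disjoint. Therefore
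\begin{equation}\label{eq:size}
\sum_{\text{calls}}|C\cup S|=O(n\log n).
\end{equation}
Each table involves at most $4b$ variables, so construction and sampling take polynomial time. To evaluate $\wh P(x)$, work bottom-up. At each call, tabulate $Q_{C,S}(x_C\mid\cdot)$ for all $k^{|S|}$ conditioning values by summing over the discarded variables.

Next we bound the error $e(C,S)=\E[-\log Q_{C,S}(X_C\mid X_S)]-H(C\mid S)$, which is a conditional KL divergence. Set $e(\emptyset,S)=0$. Discarding variables cannot increase divergence, so
\begin{align*}
e(C,S)&\le\E\Big[-\log q(X_{Z\setminus S}\mid X_S)-\sum_{j:\,C_j\neq\emptyset}\log Q_{C_j,S_j}(X_{C_j}\mid X_{S_j})\Big]-H(C\cup Z\mid S)\\
&\le\Lambda\eta+\sum_je(C_j,S_j)+\sum_jH(C_j\mid S_j)-H(C\mid S\cup Z)\\
&=\Lambda\eta+\sum_je(C_j,S_j)+\TC(C\cup S)-\TC(S).
\end{align*}
The second line uses Lemma~\ref{lem:smooth}(a). We have $\TC(S)\ge0$, while Lemmas~\ref{lem:find} and~\ref{lem:local} give $\TC(C\cup S)=O(|C\cup S|\Lambda^2(\rho+\eta))$. Summing over calls with \eqref{eq:size},
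\[
\kl(P\|\wh P)=e([n],\emptyset)=O\big(n\log n\cdot\Lambda^2(\rho+\eta)\big).
\]
This holds for every $Q^\circ\in\cM_b$ on the same good event. Choose $\eta=c\,\eps/(n\log^3(nk/\eps))$ for a small constant $c>0$. Then $\Lambda=O(\log(nk/\eps))$, and the contribution of $\eta$ is at most $\eps$. The sample bound follows from \eqref{eq:good}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use the following form of Assouad's method.

\begin{lem}\label{lem:assouad}
Let $(P_\sigma)_{\sigma\in\{\pm1\}^N}$ satisfy $\kl(P_\sigma\|P_{\sigma'})\le\kappa$ whenever $\sigma,\sigma'$ differ in one sign. Suppose that, for every $\sigma$, an estimator using $m$ samples from $P_\sigma$ errs on at most $N/10$ signs with probability at least $2/3$. Then $m>1/(50\kappa)$.
\end{lem}

\begin{proof}
Otherwise, by Pinsker's inequality, the sample laws of neighboring sign vectors are within total variation distance $1/10$. For uniform $\sigma$, each sign is then wrong with probability at least $0.45$. But the expected fraction of wrong signs is at most $\frac13+\frac23\cdot\frac1{10}=0.4$.
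\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Let $G$ consist of a $d$-clique and $n-d$ further vertices, each adjacent to exactly the vertices of that clique. This graph is chordal. Put $\ell=\lfloor k/2\rfloor$, $N=(n-d)k^d\ell$ and $\gamma^2=80\eps/(n-d)$.

Under $P_\sigma$, the clique takes a uniform value $a\in[k]^d$. Given $a$, the other vertices are independent. For $j\le\ell$, vertex $v$ takes the values $2j-1$ and $2j$ with probabilities $(1\pm\gamma\sigma_{v,a,j})/(2\ell)$. Each $P_\sigma$ is in the class, and neighbors have divergence $O(\gamma^2/(k^d\ell))=O(\eps/N)$.

Suppose $\sigma,\sigma'$ differ in $r$ signs, of which $r_{v,a}$ have first indices $v,a$. The two conditional laws $p,p'$ of $v$ given $a$ satisfy
\[
\sum_c\sqrt{p(c)p'(c)}=1-\frac{r_{v,a}}{\ell}\big(1-\sqrt{1-\gamma^2}\big)\le e^{-\gamma^2r_{v,a}/(2\ell)}.
\]
Using $2(1-e^{-z})\ge z$ on $[0,1]$, we get
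\[
h^2(P_\sigma,P_{\sigma'})\ge2\,\E_a\Big[1-e^{-\gamma^2\sum_vr_{v,a}/(2\ell)}\Big]\ge\frac{\gamma^2r}{2\ell k^d}=\frac{40\eps r}{N}.
\]
If $\kl(P_\sigma\|\wh P)\le\eps$, then the $P_{\sigma'}$ nearest to $\wh P$ in Hellinger distance has $h^2(P_\sigma,P_{\sigma'})\le4\eps$. Hence $r\le N/10$, and Lemma~\ref{lem:assouad} gives $m=\Omega(N/\eps)$.

(ii) Identify two letters of $[k]$ with $\pm1$. For $|\theta|\le1/8$, let
\[
p_\theta(x,y,z)=\tfrac18\big(1+\tfrac14(xy+yz)+\theta xz\big).
\]
All eight probabilities are at least $3/64$. On the path $x-y-z$, the best Bayes net with orientation $x\to y\leftarrow z$ has error $I(x;z)$. For each other orientation, the best error is $I(x;z\mid y)$.

Let $\phi(u)=\sum_{j\ge1}u^{2j}/(2j(2j-1))$, which is $\log2$ minus the entropy of a sign with mean $u$. The difference of the two errors is
\[
g(\theta)=I(x;z)-I(x;z\mid y)=I(x;y)+I(z;y)-I(y;x,z)
=2\phi\big(\tfrac14\big)-\frac{1+\theta}2\,\phi\Big(\frac1{2(1+\theta)}\Big).
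\]
Differentiating term by term gives $g'(\theta)\ge1/(16(1+\theta)^2)\ge1/25$. At $\theta=0$, the variables $x,z$ are independent, and at $\theta=1/16$ they are independent given $y$. So $g(\theta_0)=0$ for some $\theta_0\in[0,1/16]$.

Let $G$ consist of $N=\lfloor n/3\rfloor$ disjoint such paths, with any remaining variables isolated and constant. Put $\gamma=250\eps/N\le1/16$. Under $P_\sigma$, the paths are independent and path $i$ has law $p_{\theta_0+\gamma\sigma_i}$. Neighbors have divergence $O(\gamma^2)$, by the $\chi^2$ bound.

Given the DAG returned by a proper learner, guess $\sigma_i=-1$ exactly when path $i$ is oriented $x\to y\leftarrow z$. Each wrong guess adds at least $\gamma/25=10\eps/N$ to the excess error. A successful run thus makes at most $N/10$ wrong guesses, and Lemma~\ref{lem:assouad} gives $m=\Omega(n^2/\eps^2)$.
\end{proof}

\section{Discussion}

\paragraph{Conclusion}
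Allowing the output to leave the hypothesis class helps in two separate ways. With a known skeleton and fixed $k$ and $d\ge2$, it lowers the agnostic sample complexity from $\widetilde\Theta(n^2/\eps^2)$ to $\widetilde\Theta(n/\eps)$, and both rates are attained in polynomial time. With an unknown skeleton, it avoids the NP-hardness of fitting polytrees and the strong-dependence assumptions previously used for bounded treewidth.

\end{document}
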